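# How far must a golfer be able to drive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the golf problem, $n$ positive integer distances are to be written as integer combinations of $k$ real stroke lengths, with as few strokes as possible. Rinaldi, Voigt and Woeginger showed that for $k=3$ no stroke has to be longer than the largest distance $\Delta$, and that this fails for $k=4$. We ask how badly it fails. For $k=4$ the answer is $\Theta(\Delta^{4/3})$: every instance has an optimal solution with all lengths $O(\Delta^{4/3})$, and there are instances with arbitrarily large $\Delta$ that force a length of this order. The lower bound holds for every fixed $k\ge4$. The exponent stays bounded as $k$ grows: for every fixed $k$ there is always an optimal solution with lengths $O(\Delta^{5/3})$, all but at most two of them $O(\Delta^{4/3})$.

*Keywords:* golf problem – non-linear mixed integer program – size of optimal solutions – successive minima.

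## 1. Introduction

Consider the following puzzle.

> *A course has 24 holes. The distances 1000, 1010 and 1100 occur seven times each, and the other three holes have distances 1, 181 and 201. A golfer may learn four strokes of fixed lengths, and may play each of them forwards or backwards along the line to the hole. Which four lengths give the lowest score?*

The lengths 1000, 1010 and 1100 suggest themselves. Adding the length 2201 gives a score of 30, since $201=2201-2\cdot1000$, $181=2201-2\cdot1010$ and $1=2201-2\cdot1100$. This stroke is more than twice as long as the longest hole, and it is played only on the three shortest holes. Can a shorter stroke do as well? On other courses, how far might a golfer have to drive? Does the required length keep growing with the number of strokes that may be learned?

The general setting is the *golf problem* of Rinaldi, Voigt and Woeginger [2]. Given positive integers $d_1,\dots,d_n$, not necessarily distinct, and a positive integer $k$, the task is

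$$\min\ \sum_{i=1}^n\sum_{j=1}^k|z_{ij}|\qquad\text{s.t.}\qquad \sum_{j=1}^k s_jz_{ij}=d_i\ \ (1\le i\le n),\qquad s_j\in\mathbb R_{\ge0},\quad z_{ij}\in\mathbb Z .$$

Put $\Delta=\max_i d_i$. If backward strokes are forbidden, as in the usual problem of choosing coin denominations [3], a length above $\Delta$ is useless. For the golf problem with $k=3$, such a length can always be avoided [2, Lemma 4.1]. For $k=4$, an instance in [2] has $\Delta=96$ and is played better with a stroke of length 100 than with any four lengths up to 96. We know of no further work on the size of this excess. The general bound in [2, Lemma 2.3] is $D^{2k^2}$, where $D=\sum_i d_i$.

Location theory has a similar threshold. In a normed plane, the sum of the distances to given points can always be minimized within their convex hull (Wendell and Hurter [4]). In three dimensions this is well known to fail: the $\ell_1$-median of the three unit vectors is the origin. Our lower bound is an arithmetic version of that example.

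Section 2 collects three general lemmas. Section 3 constructs, for every fixed $k\ge4$, instances that force a stroke of length $\Omega(\Delta^{4/3})$. Section 4 proves the matching upper bound for $k=4$. Section 5 shows that lengths $O(\Delta^{5/3})$ suffice for every fixed $k$, however many holes there are. For $k\ge5$ our exponents do not match. The upper bounds concern real stroke lengths, as in the program above, while the lower bound also holds if the lengths must be integers. Section 6 lists open questions and returns to the puzzle.

## 2. Preliminary observations on optimal solutions

We write $|x|$ for the $\ell_1$-norm, $|x|_A$ for $\sum_{i\in A}|x_i|$, and $\#A$ for cardinality. The notation $X\lesssim Y$ means $X=O(Y)$. All implied constants depend only on $k$.

Let $Z=(z_{ij})$, let $z_j$ be its $j$-th column, and put $w_j=|z_j|$. When modifying a solution we allow negative lengths, since a sign can be moved into the column.

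An instance is *trivial* if it has at most $k$ distinct distances. These distances are then optimal stroke lengths. In a non-trivial instance some hole takes at least two strokes, so a spare stroke length could always be used to improve the score. Hence an optimal solution has no zero column, and its lengths are positive and distinct. Except in Section 3, we consider an optimal solution of a non-trivial instance, ordered so that
$$0<s_1<\dots<s_k .$$

We use Minkowski's second theorem [1, Chapter VIII]. It states that the successive minima of a lattice of rank $m$ and covolume $V$, in a norm with unit ball $\mathcal B$, satisfy
$$2^mV/m!\ \le\ \mu_1\cdots\mu_m\operatorname{vol}(\mathcal B)\ \le\ 2^mV .$$
Let $t\in\mathbb Z_{\ge0}^m$ be non-zero, with largest entry $\tau$ and greatest common divisor $g$. A *relation* of $t$ is a vector $r\in\mathbb Z^m$ with $r\cdot t=0$. The relations form a lattice of rank $m-1$ and covolume $\|t\|_2/g$. We denote its successive minima in the $\ell_1$-norm by $\mu_a(t)$. For $m\le k$, Minkowski's theorem gives
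$$\mu_1(t)\cdots\mu_{m-1}(t)\ \lesssim\ \tau/g. \tag{1}$$

The first lemma is the classical argument with an inscribed cross-polytope.

**Lemma 2.1.** *We have $|x_j|w_j\le k!\,|Zx|$ for all $x\in\mathbb R^k$ and all $j$. Moreover, $Ns\in\mathbb Z^k$ for some positive integer $N\le k!$.*

*Proof.* Any $k$ integer columns whose real span contains $d$ give a feasible solution. So the columns of $Z$ are independent, as a dependent column could be replaced by zero. Hence $\Lambda=\{x:Zx\in\mathbb Z^n\}$ is a lattice. It contains $s$, and it contains $\mathbb Z^k$ with some index $N$. Thus $Ns\in\mathbb Z^k$.

If $x\in\Lambda$ and $x_j\ne0$, then $Zx$ can replace $z_j$, so $|Zx|\ge w_j$. Therefore the $w_j$, in increasing order, are the successive minima of $\Lambda$ in the norm $|Zx|$. For real $x$ with $x_j\neq0$, the unit ball contains the cross-polytope with vertices $\pm x/|Zx|$ and $\pm e_l/w_l$ for $l\ne j$. Minkowski's theorem now yields $N|x_j|w_j\le k!\,|Zx|$. Taking $x=e_j$ gives $N\le k!$. ∎

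Multiplying all distances by $N$ multiplies all optimal stroke lengths by $N$, and changes $\Delta$ by a bounded factor. *We therefore assume from now on that $s_1,\dots,s_k$ are integers.*

Let $K\ge8k^2k!$ be a constant depending only on $k$, to be fixed in Lemma 5.1. Put $s_0=0$, and call an index $j$ a *jump* if
$$s_j\ge K\max(\Delta,s_{j-1}).$$
Let $A_j$ be the set of holes that use at least one of $s_j,\dots,s_k$, and let $T_j$ be the total number of strokes made on these holes. Put
$$Y_j=\sum_{l\ge j}s_lw_l,\qquad U_j=\sum_{l\le j-2}s_l\,|z_l|_{A_j}.$$
Note that $s_j\,\#A_j\le Y_j$, and that $U_j\le s_{j-2}T_j$ for $j\ge3$.

**Lemma 2.2.** *If $j$ is a jump, then $Y_j\le4k\cdot k!\,U_j$. In particular every jump is at least $3$, and $s_2\lesssim\Delta$.*

*Proof.* Put $A=A_j$, $w=\sum_{l\ge j}w_l\ge\#A$ and $y=\sum_{l\ge j}s_lz_l$. The vector $y$ vanishes outside $A$, and Lemma 2.1 gives $Y_j\le k\cdot k!\,|y|$. The vector $v=y+s_{j-1}z_{j-1}$, read as $y$ if $j=1$, satisfies $|v|_A\le\Delta w+U_j$.

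If $j\ge2$, replace $s_j,\dots,s_k$ by their remainders modulo $s_{j-1}$. This changes only column $j-1$, and only on $A$. The new column $z'$ satisfies $s_{j-1}|z'|_A\le|v|_A+s_{j-1}w$. By optimality, $z_{j-1}$ satisfies the same bound. Hence in all cases
$$|y|\le2|v|_A+s_{j-1}w\le2U_j+3Y_j/K .$$
The inequality follows because $K\ge6k\cdot k!$. Since $U_1=U_2=0$, neither 1 nor 2 is a jump, so $s_2\le K^2\Delta$. ∎

The next lemma describes what one or two freely chosen lengths can achieve.

**Lemma 2.3.** *Let $\nu\in\{1,2\}$ and $2\le m\le k-\nu$. Let $t\in\mathbb Z_{>0}^m$ have largest entry $\tau$ and greatest common divisor $g$. Suppose that $X\ge\max(1,\Delta/\tau)$ and*
$$E(t,X):=g\prod_{a=1}^{m-1}\lceil\mu_a(t)/X\rceil\ \lesssim\ X^\nu .$$
*Then $\nu$ lengths can be added to $t$ so that every integer distance up to $\Delta$ takes $O(X)$ strokes.*

*Proof.* After enlarging $X$ by a constant factor, we have $E(t,X)\le X^\nu$. Take independent relations $r_a$ with $|r_a|=\mu_a(t)$, and put
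$$p_a=\lceil|r_a|/X\rceil,\qquad p=\prod_ap_a,\qquad y^*=\sum_a\frac{r_a}{p_1\cdots p_a}.$$
If $c=\sum_ab_ap_1\cdots p_{a-1}$ with digits $0\le b_a<p_a$, then the coefficient of $r_a$ in $cy^*$ lies in $[b_a/p_a,(b_a+1)/p_a)$ modulo 1. So every point of the hyperplane $t^\perp$ is within $O(X)$ of $cy^*+r$, for some integer $0\le c<p$ and some relation $r$. Fix $y_0\in\mathbb Z^m$ with $y_0\cdot t=g$.

First suppose that $g\le X$, and put $q=\lfloor X/g\rfloor$. Choose integer vectors $y_1,y_2$ with
$$y_1\equiv y_0\pmod g,\qquad|y_1-y^*|\lesssim g,\qquad|y_2-qy^*|\lesssim1 .$$
The new lengths are $\sigma_1=y_1\cdot t/g$ and $\sigma_2=y_2\cdot t$. Then $\sigma_1\equiv1\pmod g$ and $|\sigma_1|\lesssim\tau$.

Let $\delta\le\Delta$ be a distance, with remainder $e$ modulo $g$. Write $\delta-e\sigma_1=x_0\cdot t$ with $x_0\in\mathbb Z^m$. This number is $O(X\tau)$, so $x_0$ is within $O(X)$ of $t^\perp$, and hence of some $cy^*+r$ as above. Write $c=c_1+qc_2$ with $0\le c_1<q$. Then $c_2<p/q\le2X$, and $x=x_0-r-c_1y_1-c_2y_2$ has norm $O(X)$. The representation
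$$\delta=(e+gc_1)\sigma_1+c_2\sigma_2+x\cdot t$$
uses $O(X)$ strokes. If $\nu=1$, then $gp\le X$. So we are in the present case with $p\le q$ and $c_2=0$, and $\sigma_2$ is not needed.

It remains to treat $\nu=2$ and $g>X$. Choose $y\equiv\pm y_0\pmod g$ with $|y|\lesssim g$, the sign being such that $\sigma=y\cdot t/g$ is positive. Since $\sigma\equiv\pm1\pmod g$, the vector $(t,\sigma)$ has greatest common divisor 1. It has the independent relations $(r_a,0)$ and $(y,-g)$, so $E((t,\sigma),X)\lesssim pg/X\le X$. Now apply the case $\nu=1$. ∎

## 3. Courses that force a long stroke

Fix $k\ge4$ and an integer $M\ge2$. Put $F=k-3$, $P=5FM$ and
$$a_1=FP^3,\qquad a_2=FP(P^2+1),\qquad a_3=FP(P^2+P),\qquad L=Ma_3+1 .$$
The instance has $k-1$ *frequent* distances, namely $a_1,a_2,a_3$ and the numbers $iP^3$ with $1\le i<F$. Each occurs $3M+1$ times. It also has three *rare* distances $\delta_j=L-Ma_j$, each occurring once. Here $\Delta=a_3$.

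Using the frequent distances and $L$ as stroke lengths gives the score
$$(k-1)(3M+1)+3M+3 .$$
Consider any solution that is at least as good. Every frequent distance must be one of its lengths, since otherwise the score is at least $k(3M+1)+3$. Let $\sigma$ be the remaining length. Since $iP^3=(i/F)a_1$ with $i/F<1$, the strokes on the rare holes give equations
$$\delta_j=c_j\sigma+x_j\cdot a,\qquad c_j\in\mathbb Z,\quad x_j\in\tfrac1F\mathbb Z^3,\quad\sum_{j=1}^3(|c_j|+|x_j|)\le3M+3 .$$

The frequent distances are multiples of $P$, so each $c_j\sigma$ is an integer congruent to 1 modulo $P$. In particular $c_j\ne0$, so $\sum_j|x_j|\le3M$. Also
$$c_i\equiv c_i(c_j\sigma)=c_j(c_i\sigma)\equiv c_j\pmod P.$$
As $|c_i-c_j|\le3M+2<P$, all $c_j$ equal one integer $c$.

It follows that $u=F(x_i+Me_i-x_j-Me_j)$ is a relation of $a$ with $|u|\le P$. Explicitly,
$$P^2(u_1+u_2+u_3)+Pu_3+u_2=0 .$$
A non-zero relation has at least two non-zero entries, so every entry of $u$ has absolute value below $P$. The equation then forces $u_2=0$, $u_3=0$ and $u_1=0$ in turn.

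Thus there is one vector $y$ with $x_j=y-Me_j$ for all $j$, and
$$\sum_{j=1}^3|x_j|=\sum_{l=1}^3\bigl(|y_l-M|+2|y_l|\bigr)\ge3M+|y| .$$
Hence $y=0$ and $|c|=1$, which gives $\sigma=L$. Finally, $L>M\Delta$ and $\Delta<216F^4M^3$.

**Theorem 3.1.** *For every $k\ge4$ there are instances with arbitrarily large $\Delta$ whose optimal stroke lengths are unique and integral, and include a length greater than*
$$\frac{\Delta^{4/3}}{6(k-3)^{4/3}} .$$

**Remark 3.2.** When there are ties, an optimal solution may contain a still longer stroke. For $k\ge3$, repeat the construction with $F=k-2$ and $P=5FM$. Take the frequent distances $a_1=FP^2$, $a_2=FP(P+1)$ and $iP^2$ for $1\le i<F$. Put $L=Ma_2+1$, and take the two rare distances $L-Ma_j$. In a solution at least as good as the one using $L$, the same argument gives $c_1=c_2\neq0$ and $x_1-x_2=M(e_2-e_1)$. So the rare holes take at least $2M+2$ strokes, and the solution using $L$ is optimal. Here $L$ has order $\Delta^{3/2}$.

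## 4. The case with four stroke lengths

Let $k=4$. By Remark 3.2, we must choose among the optimal solutions. There are finitely many, because $Z$ is bounded and determines $s$. Choose one that minimizes $s_1+s_2+s_3+s_4$. This property survives the scaling in Section 2. Put $H=A_4$ and $T=T_4$.

We first show that a long stroke makes the holes of $H$ expensive.

**Lemma 4.1.** *We have $s_4w_4\lesssim\Delta T$.*

*Proof.* The function $f(\theta)=|z_3+\theta z_4|_H$ is convex. Replacing $s_4$ by $s_4-s_3$ cannot improve the score, so $f(1)\ge f(0)$. For $\theta=s_4/s_3>1$ it follows that $\theta w_4\le f(\theta)+f(0)\le2f(\theta)$. Therefore
$$s_4w_4\le2|s_3z_3+s_4z_4|_H\le2(\Delta\,\#H+s_2T)\lesssim\Delta T .\qquad∎$$

Next, a short relation among the other three lengths rules out a long stroke.

**Lemma 4.2.** *Let $r\ne0$ be a relation of $(s_1,s_2,s_3)$, and put $\ell(r)=\sum_j|r_j|s_j$. Then $s_4<\Delta+\ell(r)+2s_3$.*

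*Proof.* Rename the three lengths $a,b,c$ so that the relation reads $\alpha a+\beta b=\gamma c$ with $\alpha\ge\beta\ge0$. Then $\ell=\ell(r)=2\gamma c$. We claim that there is an $h$ with $0<h\le\max(\ell,2s_3)$ and the following property: whenever $v\ge\ell$ can be played with $a,b,c$, the distance $v-h$ can be played with no more strokes.

Let $x=(x_a,x_b,x_c)$ be a shortest representation of $v$. There are three cases, which depend only on $r$.

- *$\alpha>\beta+\gamma$.* Then $x_a<\alpha$, since otherwise the relation would shorten $x$. Hence $x_b>0$ or $x_c>0$, and subtracting $e_b+e_c$ does not increase $|x|$. Take $h=b+c$.
- *$\gamma>\alpha+\beta$.* In the same way $x_c<\gamma$, and $h=a+b$ works.
- *$\alpha-\beta\le\gamma\le\alpha+\beta$.* Here $\beta>0$, because $a\ne c$. Take $h=\beta(a+b)\le\gamma c$. If $x_a\ge\beta$ or $x_b\ge\beta$, subtract $\beta(e_a+e_b)$. Otherwise $x_c\ge\gamma$, and $x-\gamma e_c+(\alpha-\beta)e_a$ represents $v-h$ with at most $|x|$ strokes.

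Now suppose that $s_4\ge\Delta+\ell+2s_3$. On a hole with $|z_{i4}|=p\ge1$, the first three lengths cover a net distance $v=ps_4\pm d_i$. Since $v-(p-1)h\ge s_4-\Delta\ge\ell$, the claim can be applied $p$ times. So $s_4$ can be replaced by $s_4-h>0$ at no extra cost, contrary to our choice of solution. ∎

The length $s_3$ may itself be large. The third lemma gives a whole path of short substitutes for it. Its proof builds on the pairing of two shifts in [2, Lemma 4.1].

**Lemma 4.3.** *There are an integer $m\ge0$ with $s_3\lesssim(m+1)\Delta$ and integer pairs $(\alpha_p,\beta_p)$, $0\le p\le m$, with the following properties.*

1. *We have $\alpha_0=\beta_0=m$ and $|\alpha_m-\beta_m|=m$, and consecutive pairs are at $\ell_1$-distance $1$.*
2. *The number $t_p=s_3-\alpha_ps_1-\beta_ps_2$ satisfies $\min(s_3,\Delta)\le t_p\lesssim\Delta$.*
3. *The holes outside $H$ can be played with $s_1,s_2,t_p$ without increasing their total score.*

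*Proof.* If $s_3<\Delta+s_1+s_2$, take $m=0$ and $t_0=s_3$. Otherwise put $S=s_3-\Delta$ and $m=\lfloor S/(s_1+s_2)\rfloor\ge1$. For $j=1,2$ define
$$\varphi_j(q)=\sum_{i\notin H}|z_{ij}+qz_{i3}|,\qquad D_j(q)=\varphi_j(q)-\varphi_j(q-1).$$
Both $D_j$ are non-decreasing. If $s_3$ is replaced by $s_3-\alpha s_1-\beta s_2$, the holes outside $H$ use $\varphi_1(\alpha)+\varphi_2(\beta)$ strokes of the first two lengths. Their use of the third length is unchanged.

For $i\notin H$ with $z_{i3}\ne0$, the numbers $\xi=-z_{i1}/z_{i3}$ and $\eta=-z_{i2}/z_{i3}$ satisfy $\xi s_1+\eta s_2=s_3-d_i/z_{i3}\ge S$. If $\alpha s_1+\beta s_2\le S$, then $\xi\ge\alpha$ or $\eta\ge\beta$. So hole $i$ contributes $-|z_{i3}|$ to one of $D_1(\alpha),D_2(\beta)$, and at most $|z_{i3}|$ to the other. Consequently
$$D_1(\alpha)+D_2(\beta)\le0\qquad\text{whenever }\alpha s_1+\beta s_2\le S. \tag{2}$$

In particular $D_1(m)\le0$ or $D_2(m)\le0$. The rest of the proof does not use the order of $s_1$ and $s_2$, so assume the former. Put
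$$\beta_p=\Bigl\lfloor\frac{S-ps_1}{s_1+s_2}\Bigr\rfloor\ge0,\qquad\alpha_p=\beta_p+p .$$
Then $\beta_p-\beta_{p+1}\in\{0,1\}$ and $\Delta\le t_p<\Delta+s_1+s_2$, which gives the first two properties. The change of score outside $H$ is
$$\sum_{q=1}^{p}D_1(q)+\sum_{q=1}^{\beta_p}\bigl(D_1(p+q)+D_2(q)\bigr).$$
The first sum is non-positive because $D_1(m)\le0$, and the second is non-positive by (2). ∎

We now combine the three lemmas. Put $B=\Delta^{1/3}$. Our aim is $s_4\lesssim B\Delta$. If $s_3\le\Delta^{2/3}$, this follows from Lemma 4.2 with $r=(s_2,-s_1,0)$. So assume that $s_3>\Delta^{2/3}$. Each triple $t=(s_1,s_2,t_p)$ then has a largest entry $\tau$ with $\Delta/B\le\tau\lesssim\Delta$, and its greatest common divisor is $g=\gcd(s_1,s_2,s_3)$.

*Case 1: some triple has $\mu_1(t)>B$.* By (1),
$$E(t,B)\le4g\,\mu_1(t)\mu_2(t)/B^2\lesssim B.$$
Lemma 2.3 supplies a fourth length with which each hole of $H$ takes $O(B)$ strokes. The other holes lose nothing in total, by Lemma 4.3. Optimality gives $T\lesssim B\,\#H\le Bw_4$, and Lemma 4.1 finishes the case.

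*Case 2: some triple has $\mu_2(t)\le2B$.* As fourth length take the remainder $\sigma$ of $s_4$ modulo $g$. For $i\in H$, the number $v=d_i-z_{i4}\sigma$ is a multiple of $g$, and $|v|/\tau\le B+|z_{i4}|$. An integer vector $x$ with $x\cdot t=v$ lies within $|v|/\tau$ of $t^\perp$. Reducing it modulo two independent relations of norm at most $2B$ gives $|x|\lesssim B+|z_{i4}|$. Again $T\lesssim Bw_4$, and Lemma 4.1 applies.

*Case 3: every triple has $\mu_1(t)\le B$ and $\mu_2(t)>2B$.* The relations $r$ of $(s_1,s_2,s_3)$ correspond unimodularly to the relations
$$r^{[p]}=(r_1+\alpha_pr_3,\ r_2+\beta_pr_3,\ r_3)$$
of $(s_1,s_2,t_p)$. Choose a primitive $r$ with $|r^{[0]}|\le B$. If $|r^{[p]}|\le B$, then $|r^{[p+1]}|\le2B$. So $r^{[p+1]}$ is parallel to a shortest relation of its triple and, being primitive, has norm at most $B$. By induction, $|r^{[m]}|\le B$.

Comparing the difference of the first two coordinates at $p=0$ and at $p=m$ gives $m|r_3|\le2B$. Hence $|r_1|,|r_2|\le3B$ and $|r_3|s_3\lesssim|r_3|(m+1)\Delta\lesssim B\Delta$. Thus $\ell(r)\lesssim B\Delta$, and by Lemma 4.2 it suffices to show that $s_3\lesssim B\Delta$.

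This is clear if $r_3\ne0$, or if 3 is not a jump. Otherwise $|r_1|s_1=|r_2|s_2$ with $|r_1|>|r_2|$, so optimality forces $|z_{i1}|<|r_1|$ on every hole. Lemma 2.2 then gives
$$s_3\,\#A_3\le Y_3\lesssim s_1|z_1|_{A_3}\lesssim B\Delta\,\#A_3 .$$
This completes Case 3. Trivial instances need no length above $\Delta$, so together with Theorem 3.1 we obtain the following result.

**Theorem 4.4.** *Every instance of the golf problem with $k=4$ has an optimal solution in which all stroke lengths are $O(\Delta^{4/3})$. This bound is best possible up to the constant factor.*

## 5. The case with any fixed number of stroke lengths

Let $k\ge3$, and consider an arbitrary optimal solution of a non-trivial instance. We show that each jump forces many relations to be long, so that (1) limits the combined size of the jumps.

Put $t^{(k+1)}=s$. For $j=k,\dots,3$, obtain $t^{(j)}$ from $t^{(j+1)}$ by replacing the entries $j,\dots,k$ by their remainders modulo $s_{j-1}$. Thus $t^{(j)}$ begins with $s_1,\dots,s_{j-1}$, and its largest entry is $s_{j-1}$.

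Let $x\mapsto x^{(j)}$ be the corresponding unimodular change of coefficients, so that $x^{(j)}\cdot t^{(j)}=x\cdot s$. The step from $x^{(j+1)}$ to $x^{(j)}$ changes only coordinate $j-1$, and by at most $(s_j/s_{j-1})\sum_{l\ge j}|x_l^{(j)}|$. Downward induction on $j$ gives
$$s_{j-1}\bigl|x^{(j)}_{j-1}-x_{j-1}\bigr|\ \le\ \sum_{l\ge j}s_l\bigl|x_l^{(j)}\bigr|\ \le\ 2^k\sum_{l\ge j}s_l|x_l|. \tag{3}$$
In a relation of $t^{(j)}$, coordinate $j-1$ is bounded by the sum of the absolute values of the others. Hence
$$\mu_a(t^{(j)})\le2\mu_a(t^{(j+1)})\qquad\text{for all }a. \tag{4}$$

**Lemma 5.1.** *If $K$ is a sufficiently large constant, then every jump $j$ satisfies $\mu_{j-2}(t^{(j)})\gtrsim s_j/s_{j-2}$.*

*Proof.* In this proof the implied constants do not depend on $K$. Put $\mu=\mu_{j-2}(t^{(j)})$, $M=s_j/s_{j-2}\ge K$, $\tau=s_{j-1}$, $A=A_j$ and $T=T_j$.

Split vectors into a *lower* part, the first $j-1$ coordinates, and an *upper* part. Write $t^{(j)}=(t',t'')$, and let $(x_i,c_i)$ be row $i$ of $Z$ rewritten for the lengths $t^{(j)}$. Rows outside $A$ are unchanged and have $c_i=0$. Lemma 2.2 gives $Y_j\lesssim s_{j-2}T$. Together with (3) and $\Delta\le s_j/K$, this yields
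$$\sum_{i\in A}|x_i|\lesssim T,\qquad\#A+\sum_{i\in A}|c_i|\lesssim\frac TM,\qquad\frac\Delta\tau\,\#A\lesssim\frac TK. \tag{5}$$
We will shift the upper lengths so that short relations can remove most of each $x_i$.

Let $W$ be the real span of $j-2$ independent relations of norm at most $\mu$. Let $V=(t')^\perp\subset\mathbb R^{j-1}$, which also has dimension $j-2$. Put $V_0=\{x:(x,0)\in W\}\subseteq V$, and let $V_1$ be the orthogonal complement of $V_0$ in $V$. The space $C$ of upper parts of vectors of $W$ has the same dimension as $V_1$. Sending $c$ to the $V_1$-component of $x$, where $(x,c)\in W$, defines a linear map $\Phi:C\to V_1$.

By the singular value decomposition, there is an isometry $R:C\to V_1$ such that all singular values of $\Phi+KR$ are at least $K$. Extend $R$ by zero on $C^\perp$, and round the matrix $KR$ entrywise to an integer matrix $Q$. Replace $t''$ by $t''-Q^{\mathsf T}t'$. These new lengths are $O(\tau)$, because $R^{\mathsf T}t'=0$.

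A coefficient vector $(x,c)$ now becomes $(x+Qc,c)$, and rows outside $A$ are unaffected. The image $W'$ of $W$ is spanned by relations of norm $O(K\mu)$. For $W'$, the map $\Phi$ is replaced by $\Phi+KR+O(1)$, whose singular values are at least $K/2$ when $K$ is large. Moreover, $W'$ contains $V_0\times\{0\}$. So for every $h\in V$ there is a vector $(x,c)\in W'$ such that the $V$-component of $x$ is $h$ and $|c|\lesssim|h|/K$.

For $i\in A$, apply this to the $V$-component of $x_i+Qc_i$, and subtract the resulting vector from the row $(x_i+Qc_i,c_i)$. We obtain a real representation of $d_i$ whose upper part has norm $O(|c_i|+|x_i|/K)$. Its lower part is parallel to $t'$. Since the upper lengths are $O(\tau)$, the lower part has norm $O(\Delta/\tau+|c_i|+|x_i|/K)$.

Rounding the subtracted vector to an integer combination of the spanning relations makes the representation integral, at an extra cost of $O(K\mu)$. Summing over $A$, and using (5) and optimality, we get
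$$T\le C_0\Bigl(\frac1K+\frac{K\mu}M\Bigr)T,$$
where $C_0$ depends only on $k$. Fix $K\ge2C_0$ large enough for the earlier requirements. Then $\mu\ge M/(2C_0K)$. ∎

Put $\bar s_l=\max(\Delta,s_l)$ and $\rho_a=\bar s_{a+2}/\bar s_a$. If there is no jump, then all lengths are $O(\Delta)$ and the next two lemmas hold trivially. So let $j^*$ be the last jump. We claim that
$$\mu_a(s)\gtrsim\mu_a(t^{(j^*)})\gtrsim\rho_a\qquad(1\le a\le k-2). \tag{6}$$
The first inequality follows from (4). The second is clear if neither $a+1$ nor $a+2$ is a jump, as then $\rho_a\le K^2$. Otherwise let $j$ be the last jump among these two indices. Then $\rho_a\le Ks_j/s_{j-2}$ and $j-2\le a$, so Lemma 5.1 and (4) apply.

**Lemma 5.2.** *We have $s_k\lesssim\Delta\sqrt{\bar s_{k-2}}$.*

*Proof.* Apply (1) to $t^{(j^*)}$. Bound the first $k-2$ minima by (6), and the last one by Lemma 5.1. The product of the $\rho_a$ telescopes, and $\bar s_1\bar s_2\lesssim\Delta^2$. Hence
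$$s_{j^*-1}\ \gtrsim\ \frac{\bar s_{k-1}\,s_k}{\Delta^2}\cdot\frac{s_{j^*}}{s_{j^*-2}} .$$
Now use $s_{j^*-1}\le\bar s_{k-1}$, $s_{j^*-2}\le\bar s_{k-2}$ and $s_{j^*}\gtrsim s_k$. ∎

**Lemma 5.3.** *For $\nu\in\{1,2\}$ we have $s_{k-\nu}\lesssim\Delta^{1+1/(\nu+1)}$.*

*Proof.* Put $q=k-\nu$, and let $j$ be the first jump, so that $s_{j-1}\lesssim\Delta$. If $j>q$ there is nothing to prove. Otherwise write $A=A_j$ and $Y=Y_j$.

If $j=q$, replace the $\nu+1$ longest lengths by $1,b,\dots,b^\nu$, where $b=\lfloor\Delta^{1/(\nu+1)}\rfloor+1$. Every hole of $A$ can then be played with $O(b)$ strokes, so $T_j\lesssim b\,\#A$. Lemma 2.2 gives $s_q\,\#A\le Y\lesssim\Delta b\,\#A$, as required.

Now let $j<q$. By Lemma 2.2, there is an index $l\le j-2$ with
$$u:=|z_l|_A\ge\frac{Y}{4k^2k!\,s_{j-2}} .$$
Thus $u\gtrsim Y/\Delta$. Also $u\ge2\,\#A$, because $Y\ge Ks_{j-2}\,\#A$. Put $t=(s_1,\dots,s_{q-1})$, whose largest entry is at least $\Delta$. Let $X=\varepsilon s_q/\Delta$, where $\varepsilon>0$ is a small constant.

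Suppose that $X\ge1$ and $E(t,X)\le X^\nu$. Replace the $\nu+1$ longest lengths by $2s_l$ and the $\nu$ lengths supplied by Lemma 2.3. Play each hole of $A_q$ anew with at most $C_1X$ strokes, where $C_1$ depends only on $k$. On the other holes of $A$, replace pairs of strokes of length $s_l$ by single strokes of length $2s_l$. Since $\#A_q\le Y/s_q$, the score drops by at least
$$\sum_{i\in A}\frac{|z_{il}|-1}2-C_1X\,\#A_q\ \ge\ \frac u4-C_1\varepsilon\frac Y\Delta .$$
For small enough $\varepsilon$ this is positive, a contradiction.

Fix such an $\varepsilon$. Then either $X<1$, so that $s_q\lesssim\Delta$, or $X^\nu<E(t,X)$. Every relation of $t$ is a relation of $s$. So (6) and $\rho_a\le s_q/\Delta$ give $\min(\mu_a(t),X)\gtrsim\rho_a$ for $a\le q-2$. Using $\lceil\mu/X\rceil\le2\mu/\min(\mu,X)$ and (1), we find
$$E(t,X)\lesssim\frac{s_{q-1}}{\rho_1\cdots\rho_{q-2}}\lesssim\frac{\Delta^2}{s_q}.$$
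In the second alternative, therefore, $(s_q/\Delta)^\nu\lesssim\Delta^2/s_q$, which is the assertion. ∎

Insert $\bar s_{k-2}\lesssim\Delta^{4/3}$ into Lemma 5.2. For $k\le4$, use $\bar s_{k-2}\lesssim\Delta$ from Lemma 2.2 instead. This proves the following theorem.

**Theorem 5.4.** *Fix $k\ge3$. If an instance has more than $k$ distinct distances, then every optimal solution $s_1<\dots<s_k$ satisfies*
$$s_{k-2}=O(\Delta^{4/3}),\qquad s_{k-1}=O(\Delta^{3/2}),\qquad s_k=O(\Delta^{5/3}).$$
*For $k=3$ and $k=4$ it satisfies $s_k=O(\Delta^{3/2})$, which is best possible by Remark 3.2.*

## 6. Conclusions

Let $\beta_k$ be the infimum of the exponents $\beta$ such that every instance with $k$ stroke lengths has an optimal solution with all lengths $O(\Delta^\beta)$. It was known that $\beta_3=1$. We have shown that
$$\beta_4=\tfrac43,\qquad\tfrac43\le\beta_k\le\tfrac53\quad\text{for all }k\ge5 .$$
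These bounds also shrink the search space. For fixed $k$, Lemma 2.1 and Theorem 5.4 leave $O(\Delta^{4k/3+1/2})$ candidates for the vector of stroke lengths, compared with the $O(D^{4k^3})$ candidates enumerated in [2, Lemma 2.5].

We do not know whether $\beta_k>4/3$ for some $k$. By Theorem 5.4, only the two longest strokes could be responsible. We also leave open whether the upper bounds hold when the lengths are required to be integers, since the exchange argument of Lemma 2.1 need not preserve integrality.

The opening puzzle is the instance of Section 3 with $k=4$ and $M=2$. Its best score is therefore 30, and only the lengths 1000, 1010, 1100 and 2201 achieve it. With four strokes, the drive that is needed can exceed the longest hole by a factor of order $\Delta^{1/3}$, and by no more. With any fixed number of strokes, a factor of order $\Delta^{2/3}$ is enough.

## References

[1] J.W.S. Cassels [1959]. *An Introduction to the Geometry of Numbers.* Springer, Berlin.

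[2] G. Rinaldi, U. Voigt and G.J. Woeginger [2002]. The mathematics of playing golf, or: a new class of difficult non-linear mixed integer programs. *Mathematical Programming 93*, 77–86. Lemma numbers refer to IASI-CNR Report R. 553, 2001.

[3] J. Shallit [2003]. What this country needs is an 18¢ piece. *The Mathematical Intelligencer 25*(2), 20–23.

[4] R.E. Wendell and A.P. Hurter Jr. [1973]. Location theory, dominance, and convexity. *Operations Research 21*, 314–320.
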